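# Learning Languages with Few Mind Changes: The Case of the Linear and Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic finite automata can be identified in the limit from examples and counter-examples with polynomially many mind changes. We prove that context-free grammars cannot, and neither can linear grammars. Over any alphabet of at least two letters, every deterministic algorithm that identifies the linear languages with context-free hypotheses changes its mind $2^{\Omega(n\log n)}$ times on some target of size at most $n$. This holds whatever the running time and the size of the hypotheses, and needs no complexity assumption. Enumeration is therefore optimal up to the constant in the exponent. The proof exhibits languages that are uniformly easy to decide and have small linear grammars, but all of whose context-free grammars have high Kolmogorov complexity.

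## 1 Introduction

A grammatical inference algorithm is judged on whether it converges to the target and on what it spends on the way. Identification in the limit [2] formalizes the first requirement, and several criteria compete for the second. De la Higuera, Janodet and Tantini [1] compared these criteria on the deterministic finite automata (DFA) and the balls of strings. They asked in particular when a Learner can manage with few mind changes, and showed that polynomially many suffice for the DFA, given an informant.

One would like to know whether this criterion reaches the context-free grammars, where the others fail. These grammars cannot be identified from text [2], from polynomial characteristic samples [3], or in polynomial time from equivalence queries [4]. Under cryptographic assumptions they are not polynomially PAC-learnable, even with membership queries [5]. None of these arguments bounds mind changes, because a Learner may wait as long as it likes [6] and then return a huge grammar. Undecidability of equivalence does not settle the question either, since context-sensitive grammars can be identified with few mind changes (Theorem 4).

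We show that the answer is negative. Over two or more letters, a deterministic Learner with context-free hypotheses needs $2^{\Theta(n\log n)}$ mind changes in the worst case, even on linear targets. To our knowledge, no superpolynomial lower bound was known.

The reason is that a grammar may have to contain much more information than its language. We construct languages $L_m$ that a single algorithm decides in polynomial time, and that have linear grammars of size $O(m)$. Yet from *any* context-free grammar for $L_m$ one can compute a string whose Kolmogorov complexity, given $m$, is at least $\lfloor m\log m\rfloor$. The $j$-th hypothesis of a Learner carries only about $\log j$ bits, so it cannot be correct until $j$ is of order $m^m$.

The closest earlier work is that of Bārzdiņš, Freivalds and Podnieks on enumerated classes of recursive functions [7, 8]. They proved that majority votes and random choices save exponentially many mind changes, and that no such saving is possible for deterministic Learners confined to certain specially built enumerations. We show that ordinary context-free grammars behave like those enumerations. Non-recursive trade-offs [9] also prevent one from computing a grammar from a decision procedure, but they do so by making every grammar enormous, whereas our targets have small grammars. Our construction borrows the use of invalid computations from Hartmanis [10], and the pumping arguments developed for inherent ambiguity by Ogden [11] and extended by Bader and Moura [12].

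Section 2 gives the definitions. Section 3 builds the languages, and Section 4 analyses their grammars. Section 5 draws the consequences for learning, and Section 6 concludes.

## 2 Definitions

We fix an alphabet $\Sigma$ with $|\Sigma|\ge2$. We write $w[i]$ for the $i$-th letter of $w$ and $w^R$ for its reversal. The *hierarchical order* sorts strings by length, then lexicographically. Logarithms are in base 2.

The *size* of a grammar is the total number of symbols in its rules. A context-free grammar is *linear* if each right-hand side contains at most one nonterminal. We write $\mathbb L(G)$ for the language of $G$, and use the standard effective closure properties of language classes [13].

A *two-tape automaton*, or transducer, is a nondeterministic finite automaton with a one-way head on each of two tapes. Each transition reads at most one letter per tape. Its size is its number of states and transitions. If it recognizes the relation $R$ and $@$ is a new letter, then $\{u@v^R:(u,v)\in R\}$ has a linear grammar of proportional size [14]. Indeed, a transition from $X$ to $Y$ reading $(\alpha,\beta)$ becomes $X\to\alpha Y\beta$, and a final state $X$ gets the rule $X\to@$.

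An *informant* for $L$ lists all strings, each labelled according to its membership in $L$. The *canonical informant* lists them in hierarchical order. A *Learner* is an algorithm that maps each finite prefix of an informant to a hypothesis. It is deterministic unless stated otherwise. It *identifies* $L$ if, on every informant for $L$, its hypotheses stabilize on a grammar for $L$. It *changes its mind* whenever two consecutive hypotheses differ.

**Definition 1 (following [1]).** *A class $\mathcal G$ of grammars is identifiable in MC polynomial time if some Learner with hypotheses in $\mathcal G$ identifies $\mathbb L(G)$ for every $G\in\mathcal G$, computes each hypothesis in time polynomial in the size of the data, and makes a number of mind changes polynomial in the size of $G$.*

We write $C(x\mid m)$ for the plain Kolmogorov complexity of $x$ given $m$. We need the following standard facts [15].

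- The relation $C(x\mid m)<n$ is recursively enumerable.
- For given $m$ and $n$, fewer than $2^n$ strings $x$ satisfy it.
- If $f$ is partial computable, then $C(f(x,m)\mid m)\le C(x\mid m)+O(1)$ wherever $f$ is defined.
- For integers $j\ge1$, $C(j\mid m)\le\log j+O(1)$.

## 3 A family of linear languages

This section and the next establish the following result.

**Theorem 1.** *There are languages $L_m\subseteq\Sigma^\star$, for $m\ge2$, and a constant $c$ such that:*

1. *one algorithm decides whether $w\in L_m$ in time polynomial in $m+|w|$;*
2. *$L_m$ has a linear grammar of size at most $cm$;*
3. *every context-free grammar $H$ for $L_m$ satisfies $C(H\mid m)\ge m\log m-c$.*

The idea is as follows. Our strings contain a sequence of *gates*, each with two sides, and a grammar can test only one side of each gate. Its choices spell a bit string $\pi$. The strings also contain a computation, hidden in the lengths of blocks, which the grammar cannot read while it checks that the string is symmetric. We arrange that the grammar errs whenever some computation shows that $\pi$ belongs to a forbidden set $D_m$.

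Let
$$\tau_m=0\,1^m\,0^2\,1^m\cdots0^m\,1^m .$$
For now, the sets $D_m\subseteq\{0,1\}^{|\tau_m|}$ are arbitrary, provided that $\{(m,\pi):m\ge2,\ \pi\in D_m\}$ is recursively enumerable.

### 3.1 Runs

For bit strings $\sigma,\pi$ of the same length $k$, let $[\sigma,\pi]$ be the string $(\sigma[k],\pi[k])\cdots(\sigma[1],\pi[1])$ over $\Delta=\{0,1\}^2$. Fix a deterministic one-tape Turing machine accepting
$$E=\{[\tau_m,\pi]:m\ge2,\ \pi\in D_m\}.$$
It starts in the configuration $S\,x\,\square\square\cdots$, where $\square$ is the blank and $S$ denotes the head in its initial state on a blank. It never moves left of this first square.

Let $\Gamma$ consist of the tape symbols, the pairs (state, tape symbol), and two *walls* $\lozenge$ and $\blacklozenge$. As usual, a function $F:\Gamma^3\to\Gamma$ gives the next content of a square from its current content and those of its neighbours. We stipulate that a wall becomes $\lozenge$, that a head stepping onto a wall is lost, and that a halted head stays in place.

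A *run on* $x\in\Delta^\star$ is a string $t\in\Gamma^\star$ such that:

- **(a)** $t$ begins with $\lozenge\,S\,x\,\square^n\,\blacklozenge$ for some $n\ge1$, contains no other $\blacklozenge$, and contains an accepting state;
- **(b)** $t[W+i]=F(t[i-1],t[i],t[i+1])$ for $2\le i\le|t|-W$, where $W+1$ is the position of $\blacklozenge$.

Thus a run is a computation table of width $W$, written row by row and cut off after acceptance. If there is a run on $x$, then $x\in E$. If $x\in E$, there are runs on $x$ of every sufficiently large length. By adding unused symbols, we identify $\Gamma$ with $\{0,1\}^s$ for a constant $s$.

### 3.2 The languages

Let $\Omega=\{0,1,a,\#,\S\}$. The string $\langle n\rangle=a^n\#$ is a *block* of length $n$. A pair $(u,v)$ of strings over $\Omega$ is *well formed* if
$$u=\Big(\prod_{\ell=1}^k\sigma[\ell]\,\langle x^0_\ell\rangle\langle x^1_\ell\rangle\Big)\ \S\ u'\ \S\ \langle p\rangle\langle q\rangle,\qquad
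v=\Big(\prod_{\ell=1}^k\langle y_\ell\rangle\Big)\ \S\ v'\ \S\ \langle p'\rangle\langle q'\rangle,$$
where $\sigma\in\{0,1\}^k$ and the *bodies* $u',v'$ belong to $\{a,\#\}^\star$. For such a pair we use three terms.

- The blocks of lengths $x_\ell^0,x_\ell^1,y_\ell$ form *gate* $\ell$. It is *open on side* $b$ if $y_\ell<x_\ell^b$, and *closed* on that side otherwise.
- The last two blocks of $u$ and of $v$ form the *switch*. It is *on* if $p>q'$, and *off* otherwise.
- The pair is *symmetric* if $u'=v'$, $p=p'$ and $q=q'$.

A well-formed pair is *defective* if its switch is off, all its gates are open on both sides, and it is not symmetric.

A well-formed pair is an *$m$-certificate* if its switch is on and the following conditions hold.

- **(C1)** $u'=v'$.
- **(C2)** $u'=\prod_{i=1}^{sK}\langle r\rangle\langle d_i\rangle\langle r\rangle$ for some integers $K,r,d_1,\dots,d_{sK}$. The $i$-th triple *hides* the bit 1 if $d_i>r$, and 0 otherwise. Grouping the triples into *cells* of $s$ triples, we obtain a hidden string $t\in\Gamma^K$.
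- **(C3)** The string $t$ is a run.
- **(C4)** We have $t[k+3]=\square$. For each $\ell\le k$, we have $t[k+3-\ell]=(\sigma[\ell],\pi[\ell])$ for a bit $\pi[\ell]$ such that gate $\ell$ is closed on side $1-\pi[\ell]$.
- **(C5)** The string $\sigma$ begins with $01^m0$.

By (C3) and (C4), $t$ is a run on $[\sigma,\pi]$. With (C5), this shows that **in every $m$-certificate, $\sigma=\tau_m$ and $\pi\in D_m$**.

Let $R_m$ be the set of all pairs over $\Omega$ that are neither defective nor $m$-certificates, and let
$$\Lambda_m=\{u@v^R:(u,v)\in R_m\}.$$
All the conditions above can be checked directly in time polynomial in $m+|u|+|v|$.

### 3.3 Small grammars

For a function $g:\{1,\dots,m\}\to\{1,\dots,m\}$, put
$$\pi_g=\prod_{j=1}^m0^j\,1^{g(j)}\,0^{m-g(j)}.$$
These $m^m$ strings are distinct and have length $|\tau_m|$.

A deterministic machine $A_g$ with $2m$ states, writing one bit for each bit read, maps $\tau_m$ to $\pi_g$. Its states are $Z_1,\dots,Z_m,Y_0,\dots,Y_{m-1}$, and it starts in $Y_0$. On 0 it writes 0, and moves from $Y_i$ to $Z_1$ or from $Z_j$ to $Z_{\min(j+1,m)}$. On 1 it writes 1, and moves from $Z_j$ to $Y_{g(j)-1}$ or from $Y_i$ to $Y_{i-1}$, except that in $Y_0$ it writes 0 and stays.

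**Lemma 1.** *From $m$ and $g$ one can compute a two-tape automaton of size $O(m)$ which recognizes $R_m$ whenever $\pi_g\notin D_m$.*

*Proof.* Consider the following four sets:

- **(R1)** the pairs that are not well formed;
- **(R2)** the well-formed pairs with the switch off and some gate closed on some side;
- **(R3)** the well-formed pairs with the switch on that are not $m$-certificates;
- **(R4)** the symmetric pairs in which each gate $\ell$ is open on side $A_g(\sigma)[\ell]$.

Suppose that $\pi_g\notin D_m$. We claim that their union is $R_m$. The first three are contained in $R_m$ by definition. A pair in (R4) is symmetric, so it is not defective. If it were an $m$-certificate, each gate $\ell$ would be open on side $\pi_g[\ell]$ and closed on side $1-\pi[\ell]$, giving $\pi_g=\pi\in D_m$. Conversely, a pair of $R_m$ outside (R1)–(R3) has its switch off and all its gates open on both sides. As it is not defective, it is symmetric, and so it lies in (R4).

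It remains to recognize the union. The set (R1) needs constant size: either one tape violates its regular format, or the numbers of gates on the two tapes differ. The other automata then need only be correct on well-formed pairs.

For (R2), move both heads to the same gate, compare two blocks, and then test the switch. For (R4), simulate $A_g$, test the prescribed side of each gate, and check that the remainders of the two tapes are equal. This takes size $O(m)$.

For (R3), guess which of (C1)–(C5) fails, check that it does, and finally verify that the switch is on. Each check may assume the preceding conditions, since the pair is to be accepted anyway if one of them fails.

*Failure of (C1).* Compare the bodies letter by letter.

*Failure of (C2).* Either $u'$ is not a sequence of blocks whose number is a multiple of $3s$, or an outer block of some triple of $u'$ differs from an outer block of some triple of $v'$.

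Once (C1) and (C2) hold, two moves are available. A head can skip a cell. The heads can also traverse one cell each, at arbitrary positions, and learn both hidden symbols. To do so for a pair of triples, compare the first block on $u$ with the second on $v$, and then the second on $u$ with the third on $v$.

*Failure of (C3).* Condition (a) is regular, and is tested by reading both bodies in step. Suppose it holds. To test (b), skip on $u'$ to a guessed cell and on $v'$ to the second cell, then read in step, verifying that the first symbol read on $u'$ is $\blacklozenge$. The automaton sees the pairs $(t[W+i],t[i+1])$ for $i=1,2,\dots$ and knows that $t[1]=\lozenge$. It can therefore detect any violation of (b).

*Failure of (C4).* Move both heads to a gate $\ell$, note $\sigma[\ell]$, and optionally verify that the gate is open on a guessed side $b$. Move the second head to $v'$. Skip two cells, and then one more for each of the $k-\ell$ gates remaining on $u$. Read $t[k+3-\ell]$ with the help of the first cell of $u'$. Report failure if this symbol is missing, if it is not of the form $(\sigma[\ell],\cdot)$, or if side $b$ was verified and the symbol is $(\sigma[\ell],1-b)$. The symbol $t[k+3]$ is tested similarly, by counting all the gates.

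*Failure of (C5).* This takes $O(m)$ states. □

## 4 The information contained in a grammar

Consider a parse tree of a grammar in Chomsky normal form. A *pump* is a pair of nodes with the same nonterminal $X$, one strictly above the other. If the lower node yields $z$, the upper one yields $\alpha z\beta$. We call these occurrences of $\alpha$ and $\beta$ the *wings*.

To *use* the pump is to insert a copy of the derivation $X\Rightarrow^\star\alpha X\beta$ just above the lower node. All the old nodes survive, so pumps can be used repeatedly and in combination. When the wings consist of $a$'s, a use simply lengthens the blocks containing them, and the effects of several uses add up.

We need the argument of [11, 12] for a prescribed tree. Put $B(e,\nu)=2^{(e+1)(\nu+1)}$.

**Lemma 2.** *Colour the nonterminal nodes of a parse tree with $\nu$ colours, so that nodes of the same colour have the same nonterminal. Suppose that at least $B(e,\nu)$ positions of the yield are marked and at most $e$ are excluded. Then there is a pump whose two nodes have the same colour, and whose wings together contain a marked position and no excluded position.*

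*Proof.* Descend from the root, always choosing a child that covers the most marked positions. Call a node of this path a *fork* if its other child covers a marked position, and *bad* if its other child covers an excluded position. There are at least $(e+1)(\nu+1)$ forks and at most $e$ bad nodes. Deleting the bad nodes leaves at most $e+1$ intervals, which contain more than $(e+1)\nu$ forks. Some interval thus contains two forks of the same colour, and they form the required pump. □

We now show that any grammar for $\Lambda_m$, however it is written, reveals a string outside $D_m$.

**Lemma 3.** *There is an algorithm which, given $m$ and a context-free grammar $H$ with $\mathbb L(H)=\Lambda_m$, returns a string $\pi\in\{0,1\}^{|\tau_m|}\setminus D_m$.*

*Proof.* Put $H$ in Chomsky normal form, with $\nu$ nonterminals. Let $k=|\tau_m|$ and $e=4k+9$, and define
$$N=B(e+2,\nu),\qquad N_\ell=B\Big(e+7\sum_{j<\ell}N_j,\ \nu\Big)\quad(1\le\ell\le k),$$
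$$P=3s(N+1),\qquad K_0=B(e,\nu P^2).$$
For $K\ge1$, let $w_K=u@v^R$, where $(u,v)$ is the well-formed pair given by
$$\sigma=\tau_m,\quad y_\ell=N_\ell,\quad x^0_\ell=x^1_\ell=3N_\ell,\quad u'=v'=\langle N\rangle^{3sK},\quad p=p'=N,\quad q=q'=3N.$$
This pair is symmetric and its switch is off, so $w_K\in\Lambda_m$. The *frame* of $w_K$ consists of the letters other than $a$ that lie outside the bodies. It has exactly $e$ positions, whatever $K$ is.

*Step 1: pumps must preserve symmetry.* Take any parse tree of any $w_K$, and a pump whose wings avoid the frame. Each nonempty wing lies within one gate block, one switch block or one body. Use the pump once. The pair remains well formed, and each gate or switch block at most doubles. Hence the switch remains off and all the gates remain open on both sides. The new string belongs to $\Lambda_m$, so its pair is not defective and must be symmetric. We obtain:

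> **(∗)** If such a pump has a nonempty wing in a body or a switch block, then its other wing lies in the corresponding body or switch block on the other side of $@$, and has the same numbers of $a$'s and $\#$'s. If the wings consist of $a$'s, they lengthen corresponding blocks by the same amount.

*Step 2: the algorithm.* Compute a parse tree $T$ of $w_{K_0}$, and colour its nodes by their nonterminals. For each $\ell$, mark the $a$'s of $\langle y_\ell\rangle$, and exclude the frame and the $a$'s of gates $1,\dots,\ell-1$. Lemma 2 provides a pump $Q_\ell$, which can be found by exhaustive search.

One wing of $Q_\ell$ is nonempty and lies in $\langle y_\ell\rangle$. By (∗), the other is empty or lies in a single block of a gate numbered at least $\ell$. Set $\pi[\ell]=1$ if $Q_\ell$ meets $\langle x^1_\ell\rangle$, and $\pi[\ell]=0$ otherwise. In both cases:

> **(∗∗)** Using $Q_\ell$ increases $y_\ell$. It leaves unchanged $x_\ell^{1-\pi[\ell]}$, all earlier gates, the bodies and the switch.

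The algorithm returns $\pi$. Suppose, for a contradiction, that $\pi\in D_m$. We will derive an $m$-certificate from $H$.

*Step 3: making room for a run.* Recolour each node of $T$ with its nonterminal and the positions modulo $P$ of the first and last letters of its yield. Mark $u'$ and exclude the frame. Lemma 2 gives a pump whose wings have lengths divisible by $P$. By (∗), they lie in the two bodies and have the same length $hP$, with $h\ge1$.

Both bodies have period $P$, so using this pump $j$ times gives a parse tree of $w_{K_0+jh}$. Since $\pi\in D_m$, we can choose $j$ so large that there is a run $t$ on $[\tau_m,\pi]$ of length $K=K_0+jh$. Let $T'$ be the resulting tree. The nodes of $T$ survive in $T'$ and only the bodies have changed. Inserting the derivation of $Q_\ell$ above its lower node therefore still has the effect (∗∗).

*Step 4: writing the run.* Take any block of $u'$ in $w_K$, or the block $\langle p\rangle$. Mark its $N$ letters $a$, and exclude the frame and the two letters flanking these $a$'s. Apply Lemma 2 to $T'$, coloured by nonterminals. We obtain a pump with a nonempty wing among the marked letters. By (∗), it lengthens this block and the corresponding block of $v$ equally, and does nothing else.

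Use such a pump once for the middle block of each triple that must hide a 1 in $t$. Now (C1)–(C3) hold, with $r=N$ and hidden string $t$. Then use the pump of $\langle p\rangle$ until $p>3N=q'$, which turns the switch on.

*Step 5: closing the gates.* For $\ell=1,\dots,k$ in this order, use $Q_\ell$ until gate $\ell$ is closed on side $1-\pi[\ell]$. By (∗∗), this is possible and undoes nothing done before. Now (C4) holds. Since (C5) has held throughout, $H$ generates the string of an $m$-certificate. This contradicts $\mathbb L(H)=\Lambda_m$. □

*Proof of Theorem 1.* Take
$$D_m=\big\{\pi\in\{0,1\}^{|\tau_m|}:C(\pi\mid m)<\lfloor m\log m\rfloor\big\}.$$
This family is recursively enumerable. Let $L_m=\phi(\Lambda_m)$, where the morphism $\phi$ maps the six letters of $\Omega\cup\{@\}$ to distinct strings of $\Sigma^3$. Claim (1) follows from Section 3.2.

As $|D_m|<m^m$, some $\pi_g$ lies outside $D_m$. Lemma 1 then gives Claim (2).

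Finally, from a grammar $H$ for $L_m$ one can compute a grammar for $\Lambda_m=\phi^{-1}(L_m)$, and then, by Lemma 3, a string $\pi$ of length $|\tau_m|$ outside $D_m$. Hence
$$\lfloor m\log m\rfloor\le C(\pi\mid m)\le C(H\mid m)+O(1),$$
which is Claim (3). □

## 5 Polynomial identification in the limit

### 5.1 Linear and context-free grammars

The lower bound applies to any effective way of proposing grammars. It holds even if the algorithm is told $m$, and even if equivalent hypotheses are counted only once.

**Theorem 2.** *Let $\mathfrak E$ be a deterministic algorithm which, on input $m$, lists context-free grammars. There is $\varepsilon>0$ such that, for every $m\ge2$, if the list contains a grammar for $L_m$, then at least $\varepsilon m^m$ pairwise inequivalent grammars occur in it up to and including the first such grammar.*

*Proof.* Let $H_1$ be the first grammar listed. Given $H_j$, search for the least string $z_j$ on which $\mathbb L(H_j)$ and $L_m$ disagree. If it is found, let $H_{j+1}$ be the first grammar of the list that agrees with $L_m$ on $z_1,\dots,z_j$. By Theorem 1(1), the map $(j,m)\mapsto H_j$ is partial computable.

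The grammars $H_j$ are pairwise inequivalent, and none occurs after the first correct grammar of the list. The sequence therefore ends with some $H_J$ generating $L_m$. By Theorem 1(3),
$$m\log m-c\le C(H_J\mid m)\le\log J+O(1),$$
where the last constant depends only on $\mathfrak E$. □

**Theorem 3.** *Every deterministic Learner that identifies the linear languages over $\Sigma$ with context-free hypotheses makes $2^{\Omega(n\log n)}$ mind changes on the canonical informant of some linear grammar of size at most $n$, for all large $n$. Hence neither the linear grammars nor the context-free grammars are identifiable in MC polynomial time.*

*Proof.* Let $\mathfrak E$ run the Learner on the canonical informant of $L_m$, which is computable from $m$, and list its hypotheses. By Theorem 2, there are at least $\varepsilon m^m-1$ mind changes. Take $m=\lfloor n/c\rfloor$. □

The same argument covers transducers and queries.

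**Corollary 1.** *For deterministic algorithms and targets of size at most $n$, the following quantities are $2^{\Omega(n\log n)}$ in the worst case:*

1. *the number of mind changes needed to identify two-tape automata over $\Omega$ from labelled pairs, with two-tape automata as hypotheses;*
2. *the number of equivalence queries needed to learn linear grammars over $\Sigma$ with context-free hypotheses, even with unlimited time and membership queries.*

*Proof.* (1) Run the Learner on a computable informant for $R_m$, convert each hypothesis into a linear grammar, and apply $\phi$. Theorem 2 applies to the resulting list.

(2) Simulate the Learner on $L_m$, answering membership queries by Theorem 1(1). At each equivalence query, list the hypothesis and then search for its least counter-example. List the final output too, if there is one. A correct grammar is eventually listed, so Theorem 2 applies. □

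Claim (2) counts queries as a function of the target size alone. The counter-examples may be very long, so it does not exclude bounds that also depend on their length.

### 5.2 Matching and contrasting upper bounds

The following bounds show that Theorem 3 is tight, and that both determinism and the restriction on hypotheses are needed. The methods are known: Claim (1) is Gold's enumeration [2], Claim (2) is folklore, and Claims (3) and (4) come from [7, 8].

Let $\mathcal G$ be a class with decidable membership. Assume that the set $\mathcal G_n$ of its grammars of size at most $n$, up to renaming, is computable from $n$ and has $2^{O(n\log n)}$ elements.

**Theorem 4.** *The class $\mathcal G$ is identifiable from an informant, with hypotheses in $\mathcal G$ and polynomial update time, with the following numbers of mind changes on targets of size $n$:*

1. *$2^{O(n\log n)}$ in general;*
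2. *$O(\log n)$ if equivalence is decidable;*
3. *$O(n\log n)$ if $\mathcal G$ is effectively closed under union and intersection;*
4. *$O(n\log n)$ in expectation, for a randomized Learner.*

*Proof.* Consider first the canonical informant, without a time limit. In phase $i$, the Learner keeps the *survivors*, which are the grammars of $\mathcal G_{2^i}$ consistent with the data. It moves to the next phase when none is left. Phase $\lceil\log n\rceil$ is never passed, and a grammar that survives for ever is correct.

For (1), output the first survivor. For (2), wait until all the survivors are equivalent and output one of them. This gives at most one hypothesis per phase.

For (3), output the majority vote of the survivors, which is a union of intersections, and recompute it only when it errs. Each error eliminates at least half of the voters.

For (4), order $\mathcal G_{2^i}$ at random and output the first survivor. Rank the grammars by decreasing time of refutation, breaking ties arbitrarily. The grammar of rank $j$ is output only if it precedes those of ranks $1,\dots,j-1$ in the random order, which has probability $1/j$. The phase thus produces at most $1+\ln|\mathcal G_{2^i}|$ hypotheses in expectation.

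Summing over the phases gives the four bounds. For an arbitrary informant we use delaying [6]. After $j$ examples, simulate the above process for $j$ steps, with the same coins each time, stopping earlier if it needs a label not yet received. Return its latest hypothesis, or a fixed grammar if there is none. This takes polynomial time and adds at most one mind change. □

One might hope to adapt Claim (3) to context-free grammars, since the final majority language is itself context-free. This fails already with three voters.

**Corollary 2.** *No algorithm, given three linear grammars over $\Sigma$ of which at least two are equivalent, always returns a context-free grammar for the language of the equivalent pair.*

*Proof.* Let $(\varphi_m)$ be a standard enumeration of the partial computable functions. For $m\ge3$ and $i\in\{1,2,3\}$, let $\pi^{(i)}$ be the string $\pi_g$ for the constant function $g=i$. Let $D_m$ contain all the strings of $\{0,1\}^{|\tau_m|}$ other than these three, and also $\pi^{(i)}$ if $\varphi_m(m)=i$. Put $D_2=\emptyset$.

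For $m\ge3$, Lemma 1 provides three linear grammars, at least two of which generate $\phi(\Lambda_m)$. Apply the supposed algorithm, then $\phi^{-1}$, then Lemma 3. We obtain some $\pi^{(\psi(m))}\notin D_m$. The computable function $\psi$ is thus defined and differs from $\varphi_m(m)$ at every $m\ge3$. This is impossible when $m\ge3$ is an index of $\psi$. □

## 6 Conclusion

Table 1 collects the results. Identifiability in MC polynomial time is not monotone along the Chomsky hierarchy. It holds for finite automata, fails for linear and context-free grammars, and holds again for context-sensitive grammars. Our targets remain hard for a Learner that is handed a decision procedure for them, so the difficulty lies entirely in producing a context-free description.

**Table 1.** Mind changes from an informant, for targets of size $n$. The sign † marks the new lower bounds.

| Targets | Hypotheses | Learner | Mind changes | Reference |
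|---|---|---|---|---|
| DFA, NFA, deterministic pushdown automata | same class | deterministic | $O(\log n)$ | Theorem 4(2), [16] |
| Two-tape automata over $\Omega$ | same class | deterministic | $2^{\Theta(n\log n)}$ † | Corollary 1, Theorem 4(1) |
| Linear | linear or context-free | deterministic | $2^{\Theta(n\log n)}$ † | Theorems 3, 4(1) |
| Context-free | context-free | deterministic | $2^{\Theta(n\log n)}$ † | Theorems 3, 4(1) |
| Context-free | context-free | randomized | $O(n\log n)$ expected | Theorem 4(4) |
| Context-sensitive | context-sensitive | deterministic | $O(n\log n)$ | Theorem 4(3) |

We leave two questions open. Our grammars are ambiguous, and we do not know whether unambiguous grammars can be identified with polynomially many mind changes. Moreover, Lemma 3 uses the fact that a pump has only two wings, so it does not tell whether multiple context-free hypotheses escape the lower bound.
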